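\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\p}{\mathbf p}
\newcommand{\inn}{{\mathrm{in}}}
\newcommand{\out}{{\mathrm{out}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\begin{frontmatter}
\title{AMOR without Point Separation: Exact Approximation Error and Sharp Universality Criteria for Fixed Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Operator surrogates on irregular geometries often use a small, fixed set of spatial modes. Voderholzer, Vetter and O'Leary-Roseberry proved that one such architecture, AMOR, is universal without coordinate inputs if both of its bases are continuous, separate points and contain the constant function.
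We determine what AMOR can approximate when these hypotheses fail.
Under two nondegeneracy conditions on square-integrable modes, we give an exact formula for the best uniform error, for every continuous target and every compact input set.
It yields necessary and sufficient conditions for universality, and the earlier theorem follows with one layer fewer and without a pointwise bound on the inputs.
For random inputs, point separation is unnecessary, because the input itself supplies the missing positional information.
With scalar outputs, AMOR is universal outside a null set of every nondegenerate Gaussian law if and only if its modes have no measure-preserving symmetry.
For sufficiently smooth Mat\'ern inputs with $C$ components in dimension $d$, and Lipschitz analytic modes of Jacobian rank $r$, it is universal outside a null set if and only if $r+C>d$ and no nontrivial isometry of the domain fixes the modes.
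In particular, when $C>d$ and the domain is asymmetric, the constant mode alone suffices.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The solution of a parametric partial differential equation depends on where its coefficients and loads take their values. A neural operator~\cite{kovachki2023} that replaces the solver therefore needs some access to position. The standard universality theorems provide it through a growing number of modes~\cite{kovachki2021,bhattacharya2021} or through coordinates passed to the pointwise layers~\cite{lanthaler}.

Adaptive Modal Operator Refinement (AMOR), introduced by Voderholzer, Vetter and O'Leary-Roseberry~\cite{amor}, needs neither. Its integral layers couple all modes of two fixed, finite bases, and this coupling can write the mode values into the hidden state. Their main theorem~\cite[Theorem~4]{amor} shows that AMOR with depth parameter $L\ge2$ approximates every continuous operator on every $L^2$-compact set of uniformly bounded inputs. It assumes that each basis is continuous, contains the constant function and separates points.

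These assumptions require at least $d+1$ modes in each basis on a $d$-dimensional domain, and data-adapted bases need not satisfy them. The experiments in~\cite{amor} omit the constant-mode augmentation and use as few as two output modes in three dimensions. The authors leave nonseparating bases, Dirichlet-type bases and unbounded input laws to a separate analysis~\cite[Appendix~A.4.6]{amor}.

We carry out that analysis for the same architecture. Our contributions are:
\begin{itemize}
\item[(C1)] \textbf{Exact error and a criterion for universality.} We compute the best uniform error of AMOR for every compact input set and continuous target (Theorem~\ref{thm:error}). We then characterize the input sets and bases for which it is universal (Theorem~\ref{thm:criterion}). The hypotheses of continuity, constant modes, separation by the output basis, bounded inputs and local monotonicity of the activation can all be removed from~\cite[Theorem~4]{amor}, subject to the nondegeneracy conditions~\eqref{eq:admissible}.

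\item[(C2)] \textbf{Asymmetry replaces separation for Gaussian inputs.} Modes without measure-preserving symmetries give universality outside a null set of every nondegenerate Gaussian law, even if they are many-to-one almost everywhere. For scalar outputs this condition is also necessary (Theorem~\ref{thm:gaussian}).

\item[(C3)] \textbf{A sharp threshold for Mat\'ern inputs.} The modes may even be constant along submanifolds of positive dimension. Apart from rigid symmetries, what matters is whether their rank plus the number of input components exceeds $d$ (Theorem~\ref{thm:matern}). This gives a mean-square universality theorem for a neural operator that has no positional features at all.
\end{itemize}

\par\textbf{Related Work.}
The closest results are~\cite[Theorem~4]{amor} and the averaging theorem of Lanthaler, Li and Stuart~\cite{lanthaler}, on which it builds. The latter uses one constant mode, but gives the coordinates to the lifting and projection. From~\cite{amor} we take the idea of generating mode values from a constant channel. Recent general results for encoder--decoder models~\cite{oliveira,defeo,liushen} let the encoding dimension grow with the accuracy, so they do not decide what a fixed basis can achieve.

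Networks made of pointwise maps and averages approximate continuous functions of a distribution, or of a distribution and a point. This is known for deep sets and their measure-theoretic versions~\cite{zaheer,pevny,pham}, and there is an analogue for transformers~\cite{furuya}. Theorem~\ref{thm:error} combines this viewpoint with a localization argument of the kind behind Machado's form of the Stone--Weierstrass theorem~\cite{machado}. Our further task is to decide when a distribution of values determines a field and the points of its domain.

Random node labels make graph networks universal~\cite{abboud}. In our setting no labels are added, and the only randomness is that of the input. The count of $d+1$ observables for almost sure injectivity also appears in probabilistic embedding theory~\cite{baranski}. Quadratic variations have been used to recover a deformation of a Gaussian field from one sample~\cite{guyon,anderes}. We adapt that idea to deformations that depend on the sample and are as rough as the sample itself.

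\section{Mathematical Setup and Theory}\label{sec:theory}

Throughout, $\Omega\subset\R^d$ is a bounded, connected Lipschitz domain. We give $X_\inn=\Omega\times\{1,\dots,C_\inn\}$ and $X_\out=\Omega\times\{1,\dots,C_\out\}$ the product of Lebesgue and counting measure, and put $\U=L^2(X_\inn)$ and $\V=L^2(X_\out)$. For $a\in\U$, the vector of components at $x$ is $a(x)\in\R^{C_\inn}$. The \emph{bases} are fixed orthonormal families $\{\varphi^\inn_m\}_{m=1}^{k_\inn}\subset\U$ and $\{\varphi^\out_n\}_{n=1}^{k_\out}\subset\V$. We use Borel representatives of all functions.

\subsection{Operator Learning Framework}\label{subsec:framework}

We recall the architecture of~\cite{amor}. A hidden state $h^{(\ell)}$ consists of $d_v$ channels. These are functions on $X_\inn$ for $\ell\le1$ and on $X_\out$ for $\ell\ge2$. The lifting is $h^{(0)}_j=\alpha_ja+\beta_j$ with $\alpha_j,\beta_j\in\R$. For $\ell=0,\dots,L$, where $L\ge1$, set
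\begin{equation}\label{eq:layer}
\begin{gathered}
 z^{(\ell)}_i=(W^{(\ell)}h^{(\ell)})_i+b^{(\ell)}_i
  +\sum_{n,m,j}T^{(\ell)}_{n,m,i,j}\,
   \langle h^{(\ell)}_j,\varphi^{\mathrm{enc}}_m\rangle\,\varphi^{\mathrm{dec}}_n,\\
 h^{(\ell+1)}=h^{(\ell)}+\sigma(z^{(\ell)})\quad(\ell\ne1),
 \qquad h^{(2)}=\sigma(z^{(1)}).
\end{gathered}
\end{equation}
The pair $(\mathrm{enc},\mathrm{dec})$ is $(\inn,\inn)$ for $\ell=0$, $(\inn,\out)$ for $\ell=1$, and $(\out,\out)$ afterwards. For $\ell\ne1$, the matrix $W^{(\ell)}$ and the bias act on the channel index alone. At the transition layer, $h(x)\mapsto W^{(1)}h(x)+b^{(1)}$ is an arbitrary affine map from $\R^{C_\inn\times d_v}$ to $\R^{C_\out\times d_v}$. The output is
\[
 \Psi_\theta(a)(x,c)=Q\bigl(h^{(L+1)}(x,c)\bigr),
\]
where $Q\colon\R^{d_v}\to\R$ is a network with one hidden layer of $d_q$ neurons. The scalar gates of~\cite{amor} have been absorbed into the weights. As in~\cite[Theorem~4]{amor}, there are no reference offsets, $L$ is fixed, and the widths are free. Padding makes $d_q=d_v$ if desired.

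Our only assumption on the activation is that
\begin{equation}\label{eq:sigma}
 \sigma\colon\R\to\R\ \text{is globally Lipschitz and not affine.}
\end{equation}

\subsection{What AMOR Observes}\label{subsec:observes}

Let $\p^\inn=(\varphi^\inn_m)_m$ and $\p^\out=(\varphi^\out_n)_n$ be the vectors of mode values. We call the bases \emph{admissible} if
\begin{equation}\label{eq:admissible}
 \int_{X_\inn}\p^\inn\ne0
 \qquad\text{and}\qquad
 \p^\out\ne0\ \text{ almost everywhere on }X_\out.
\end{equation}
Bases containing the constant function are admissible. So are scalar bases containing the first Dirichlet eigenfunction.

The mode values available to output component $c$ at the point $x$ are
\begin{equation}\label{eq:pc}
 \p_c(x)=\bigl(\p^\inn(x,1),\dots,\p^\inn(x,C_\inn),\,\p^\out(x,c)\bigr)
 \in\R^{C_\inn k_\inn+k_\out}.
\end{equation}
For an input $a$, define the \emph{local state}
\begin{equation}\label{eq:state}
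 \Theta_a(x,c)=\bigl(c,\ \p_c(x),\ a(x)\bigr).
\end{equation}
The \emph{occupation measure} $\pi_a$ is the image of the measure on $X_\out$ under $\Theta_a$. It records which local states occur and on how much volume, but not where they occur. A map is \emph{essentially injective} if it is injective outside a null set.

\subsection{Universal Approximation}\label{subsec:universal}

AMOR can use the local state and the occupation measure freely, and it can use nothing else. The first theorem makes this precise.

\begin{theorem}[Exact error with fixed bases]\label{thm:error}
Let the bases be admissible and $L\ge2$. For every nonempty compact $K\subset\U$ and every continuous $\Psi^\dagger\colon K\to\V$,
\begin{equation}\label{eq:error}
 \inf_{\theta}\,\sup_{a\in K}\|\Psi^\dagger(a)-\Psi_\theta(a)\|_\V
 =\sup_{a\in K}\ \inf_{f\in L^2(\pi_a)}\ \sup_{\substack{b\in K\\ \pi_b=\pi_a}}
   \|\Psi^\dagger(b)-f\circ\Theta_b\|_\V .
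\end{equation}
The infimum on the left runs over all widths and parameters. In particular, its value is the same for all $L\ge2$.
\end{theorem}

We say that AMOR is \emph{universal on $K$} if the left side of~\eqref{eq:error} vanishes for every continuous $\Psi^\dagger$.

\begin{theorem}[Criterion for universality]\label{thm:criterion}
Let the bases be admissible.
\begin{enumerate}
\item[(i)] For $L\ge2$, AMOR is universal on a compact set $K\subset\U$ if and only if $\Theta_a$ is essentially injective for each $a\in K$ and $a\mapsto\pi_a$ is injective on $K$.
\item[(ii)] For $L\ge2$, AMOR is universal on every compact subset of $\U$ if and only if each $\p_c$ is essentially injective.
\item[(iii)] If $\p^\inn$ is essentially injective on $X_\inn$, then AMOR is universal on every compact subset of $\U$ for each $L\ge1$.
\end{enumerate}
\end{theorem}

Part~(iii) contains~\cite[Theorem~4]{amor} and reaches the smallest depth the architecture allows. For $L\ge3$, the next statement completes the classification of all finite bases.

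\begin{proposition}[The remaining bases]\label{prop:remaining}
Suppose the bases are not admissible, and let $L\ge3$. Then AMOR is universal on every compact subset of $\U$ if and only if each $\p^\out(\cdot,c)$ is essentially injective and $\int_\Omega\p^\out(x,c)\,\mathrm dx\ne0$ for some $c$.
\end{proposition}

\subsection{Universal Approximation for Random Inputs}\label{subsec:random}

In this subsection the bases are admissible and $L\ge2$. The necessity of separation in Theorem~\ref{thm:criterion}(ii) comes from exceptional inputs such as $a=0$, which a random field may never produce. Given a probability measure $\mu$ on $\U$, we call AMOR \emph{$\mu$-almost surely universal} if there is a Borel set $\mathcal A$ with $\mu(\mathcal A)=1$ such that AMOR is universal on every compact $K\subset\mathcal A$. The set $\mathcal A$ depends on neither the target nor the accuracy.

\begin{proposition}[Approximation in mean square]\label{prop:meansquare}
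If $\mu$ has a finite second moment and AMOR is $\mu$-almost surely universal, then AMOR networks are dense in $L^2(\mu;\V)$.
\end{proposition}

A \emph{symmetry} of $\p_c$ is a measure-preserving involution $S$ of $\Omega$, different from the identity on a set of positive measure, such that $\p_c\circ S=\p_c$ almost everywhere. A Gaussian measure on $\U$ is \emph{nondegenerate} if its covariance operator is injective.

\begin{theorem}[Arbitrary Gaussian inputs]\label{thm:gaussian}
\leavevmode
\begin{enumerate}
\item[(i)] If none of the maps $\p_c$ has a symmetry, then AMOR is $\mu$-almost surely universal for every nondegenerate Gaussian measure $\mu$ on $\U$.
\item[(ii)] If the maps $\p_c$ have a common symmetry, then there is a nondegenerate Gaussian measure $\mu$ for which AMOR networks are not dense in $L^2(\mu;\V)$.
\end{enumerate}
\end{theorem}

The two cases are exhaustive for scalar outputs. They are also exhaustive when the output basis repeats one scalar basis in each component.

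For a specific input law, much less is needed. The \emph{Mat\'ern law} of smoothness $\nu$ is the law of the restriction to $\Omega$ of $C_\inn$ independent, identically distributed, centered stationary Gaussian fields on $\R^d$ with spectral density proportional to $(\kappa^2+|\xi|^2)^{-\nu-d/2}$, where $\kappa>0$.

Rigid motions below include reflections. Let $\Gamma$ be the group of rigid motions $R$ with $R\Omega=\Omega$ and $\p_c\circ R=\p_c$ almost everywhere for all $c$. We call $\p_c$ \emph{locally asymmetric} if no rigid motion $R\ne\mathrm{id}$ satisfies $\p_c\circ R=\p_c$ on a nonempty open subset of $\Omega\cap R^{-1}\Omega$.

\begin{theorem}[Threshold for Mat\'ern inputs]\label{thm:matern}
Let $\mu$ be a Mat\'ern law with $\nu>1$. Assume that the modes are Lipschitz and real-analytic on $\Omega$, and set
\[
 r=\min_c\,\max_{x\in\Omega}\,\rank D\p_c(x).
\]
\begin{enumerate}
\item[(i)] If $r+C_\inn\le d$, then AMOR networks are not dense in $L^2(\mu;\V)$.
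\item[(ii)] If $r+C_\inn>d$ and some $\p_c$ is locally asymmetric, then AMOR is $\mu$-almost surely universal.
\item[(iii)] Let $r+C_\inn>d$ and $\nu>2+2\lfloor2d/C_\inn\rfloor$. There is a Borel set $\mathcal A$ with $\mu(\mathcal A)=1$ such that a continuous operator $\Psi^\dagger$ on a compact $K\subset\mathcal A$ is a uniform limit of AMOR networks if and only if
\[
 \Psi^\dagger(a\circ R)=\Psi^\dagger(a)\circ R
 \qquad\text{whenever }R\in\Gamma\text{ and }a,\,a\circ R\in K.
\]
Moreover, AMOR is $\mu$-almost surely universal if and only if $\Gamma$ is trivial.
\end{enumerate}
If $C_\inn>d$ and $\nu>4$, the conclusions of~(iii) hold for all admissible bases, with no regularity assumption on the modes.
\end{theorem}

The main difficulty is to recover $a$ from $\pi_a$. The support of $\pi_a$ gives the image of $(\p_c,a)$ as an unparametrized $d$-dimensional surface, and in general infinitely many fields have the same image and occupation measure. When $r+C_\inn>d$, the surface has a normal direction that involves the input. A reparametrization cannot hide the roughness of the input in that direction. Since this roughness is isotropic, it determines the Euclidean metric of $\Omega$. All proofs are in~\ref{app:theory}.

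\section{Examples and Discussion}\label{sec:discussion}

\subsection{Number of Modes for Arbitrary Inputs}

Suppose the modes are $C^1$. If $D\p_c$ had maximal rank below $d$, the constant rank theorem and Fubini's theorem would show that $\p_c$ is not essentially injective. Universality on all compact sets therefore requires
\begin{equation}\label{eq:count}
 C_\inn k_\inn+k_\out\ge d .
\end{equation}
Every pair $k_\inn,k_\out\ge1$ satisfying~\eqref{eq:count} is attained. Choose $C_\inn k_\inn+k_\out$ linearly independent positive smooth functions that include $e^{x_1},\dots,e^{x_d}$. Use them as the components of the input modes and as output modes independent of $c$, and orthonormalize. Theorem~\ref{thm:criterion}(ii) applies to the result. For comparison, \cite[Theorem~4]{amor} requires both $k_\inn\ge d+1$ and $k_\out\ge d+1$.

\subsection{Bases That Do Not Separate Points}

\textbf{A folded mode.}
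Take scalar fields on $(0,1)$, and let both bases consist of a multiple of $\varphi(x)=x-x^3$. This mode is two-to-one except at one point, so AMOR is not universal even on $K=\{0\}$. Let $x_1<x_2$ have the same value, and let $x_3<0$ be the third root of the corresponding cubic. Then $|\varphi'(x_i)|=(x_2-x_1)(x_i-x_3)$ for $i=1,2$. The slopes differ, so the two branches cannot be exchanged by a measure-preserving map. By Theorem~\ref{thm:gaussian}, AMOR is almost surely universal for every nondegenerate Gaussian law. The same assertion is false for $x-x^2$.

\textbf{One mode for vector fields.}
Let $C_\inn=d$, and let each basis have one mode, with all components proportional to $\sum_{j=1}^de^{jx_j}$. Here $r=1$. The mode is locally asymmetric, because distinct exponentials are linearly independent on open sets and these exponent vectors have different lengths. Theorem~\ref{thm:matern}(ii) gives almost sure universality in every dimension for every $\nu>1$.

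\textbf{No positional information.}
Let $\Omega$ be a scalene triangle, and let both bases consist of the constant mode. Every network then commutes with every measure-preserving rearrangement of $\Omega$. Nevertheless, for three Mat\'ern input fields with $\nu>4$, these networks are dense in $L^2(\mu;\V)$. For two input fields they are not.

\section{Limitations}\label{sec:limitations}

Like~\cite[Theorem~4]{amor}, our results concern the continuum network and give no bound on its width. The almost sure results exploit fine properties of the input, so they do not imply that very small bases are efficient on a finite mesh. We treat dense coefficient tensors and zero offsets.

Theorem~\ref{thm:matern} does not cover $\nu\le1$, and we do not claim that the smoothness required in part~(iii) is optimal. For general vector-valued output bases, Theorem~\ref{thm:gaussian} leaves open the case in which some $\p_c$ has a symmetry but no symmetry is common to all of them.

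\section{Conclusions}\label{sec:conclusions}

The approximation power of AMOR with fixed admissible bases is determined by the local state and its occupation measure. Universality for all inputs requires the two bases jointly to separate almost all points. For random inputs the field itself can complete the positional encoding, and in the Mat\'ern setting the threshold is $r+C_\inn>d$. It remains to find the corresponding threshold for nondifferentiable inputs, whose images have no tangent planes.

\appendix
\section{Extended Theory}\label{app:theory}

\subsection{Proof and Technical Details for Universal Approximation}

We first approximate the target by operators built from finitely many moments of $\pi_a$. We then show that AMOR approximates those operators.

\subsubsection{Notation and Standing Assumptions}

Assumption~\eqref{eq:sigma} is always in force. We write $C_b$ for the bounded continuous functions on a Euclidean space whose dimension is clear from the context. Composition with $g\in C_b$ is continuous on $L^2$, because it preserves convergence in measure and produces uniformly bounded functions. In particular, $a\mapsto g\circ\Theta_a$ is continuous from $\U$ to $\V$.

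For $g\in C_b$, the continuous functionals
\[
 a\mapsto\langle g(a,\p^\inn),\varphi^\inn_m\rangle
 \qquad\text{and}\qquad
 a\mapsto\langle g\circ\Theta_a,\varphi^\out_n\rangle
\]
are called \emph{input moments} and \emph{output moments}. In the first, $a$ is regarded as a scalar function on $X_\inn$. We also fix a bounded injective Borel function $\iota\colon X_\out\to\R$.

\subsubsection{Approximation Tools}

\begin{lemma}[Essential injectivity]\label{lem:injective}
Let $X$ be $\Omega$, $X_\inn$ or $X_\out$, and let $\Theta\colon X\to\R^N$ be Borel.
\begin{enumerate}
\item[(i)] The square-integrable functions $f\circ\Theta$, with $f$ Borel, form a closed subspace of $L^2(X)$. If $\Theta$ is essentially injective, this subspace is all of $L^2(X)$. Otherwise it contains no injective function.
\item[(ii)] If $\Theta$ is essentially injective and $(\Theta,u)$, $(\Theta,u')$ have the same image measure, then $u=u'$ almost everywhere.
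\end{enumerate}
\end{lemma}
\begin{proof}
The subspace is the isometric image of the $L^2$ space of the image measure, so it is closed. By the Lusin--Souslin theorem, an injective Borel map on a Borel set has a Borel image and a Borel inverse~\cite[Corollary~15.2]{kechris}. Hence every measurable function is almost everywhere a Borel function of an essentially injective $\Theta$. Conversely, $\Theta$ is injective on any set on which $f\circ\Theta$ is injective. For~(ii), write $u=f\circ\Theta$. The common image measure is carried by the graph of $f$, so $u'=f\circ\Theta$ as well.
\end{proof}

\begin{lemma}[Shallow networks on the whole space]\label{lem:shallow}
For $g\in C_b(\R^N)$ and $\eta>0$, there is a network $\mathcal N$ with one hidden layer such that $|\mathcal N(\xi)-g(\xi)|\le\eta(1+|\xi|)$ for all $\xi\in\R^N$.
\end{lemma}
\begin{proof}
By~\eqref{eq:sigma}, some difference $\psi=\sigma(\cdot+s)-\sigma$ is bounded and nonconstant. Hornik~\cite[Theorem~5]{hornik} proved that, for such a $\psi$, no nonzero finite signed measure on $\R^N$ annihilates all the functions $\psi(\zeta\cdot\xi+\vartheta)$. By the Hahn--Banach and Riesz theorems, the functions $\psi(\zeta\cdot\xi+\vartheta)/(1+|\xi|)$ therefore span a dense subspace of $C_0(\R^N)$. Approximate $g(\xi)/(1+|\xi|)$ from this subspace.
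\end{proof}

The next lemma is the source of the lower bounds.

\begin{lemma}[Factorization]\label{lem:factor}
For every network and every $a\in\U$, there is a Borel function $f$ such that $\Psi_\theta(b)=f\circ\Theta_b$ for all $b\in\U$ with $\pi_b=\pi_a$.
\end{lemma}
\begin{proof}
Each modal coefficient in layer $0$ is the integral over $\Omega$ of a fixed function of $(\p_1(x),b(x))$, so it is determined by $\pi_b$. Given these coefficients, all components of $h^{(1)}$ at $x$ are fixed functions of $b(x)$ and the input mode values at $x$. The coefficients in layer $1$ are therefore also determined by $\pi_b$, and $h^{(2)}$ is a fixed function of $\Theta_b$. If $h^{(\ell)}$ is a fixed function of $\Theta_b$ for some $\ell\ge2$, then its modal coefficients are integrals against $\pi_b$. By~\eqref{eq:layer}, $h^{(\ell+1)}$ is again a fixed function of $\Theta_b$. Finally, $Q$ acts pointwise.
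\end{proof}

\subsubsection{Approximation by Moments}

\begin{lemma}[What the moments determine]\label{lem:moments}
If $\p^\out\ne0$ almost everywhere, then two inputs have the same output moments if and only if they have the same occupation measure. If $\p^\inn$ is essentially injective, then the input moments separate the elements of $\U$.
\end{lemma}
\begin{proof}
Let $\xi_n$ be the coordinate of the local state that holds $\varphi^\out_n$. The output moments are the integrals $\int g\,\xi_n\,\mathrm d\pi_a$, so they depend only on $\pi_a$. They determine the finite signed measure $\xi_n\pi_a$, and hence the restriction of $\pi_a$ to $\{\xi_n\ne0\}$. The union of these sets carries $\pi_a$.

If $\p^\inn$ is essentially injective, it is nonzero almost everywhere. The same argument shows that the input moments determine the image measure of $(a,\p^\inn)$. Now apply Lemma~\ref{lem:injective}(ii).
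\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Let $K\subset\U$ be compact, $\Psi^\dagger\colon K\to\V$ continuous, and $E>0$. Let $\mathcal W$ be a family of continuous functionals, and divide $K$ into the classes on which all members of $\mathcal W$ agree. Suppose that for each class $A$ there is $f_A\in C_b$ with $\|\Psi^\dagger(b)-f_A\circ\Theta_b\|<E$ for all $b\in A$. Then there are a finite tuple $w$ from $\mathcal W$ and $g\in C_b$ such that
\[
 \|\Psi^\dagger(a)-g(w(a),\Theta_a)\|_\V<E\qquad(a\in K).
\]
\end{lemma}
\begin{proof}
The set $B_A=\{a\in K:\|\Psi^\dagger(a)-f_A\circ\Theta_a\|\ge E\}$ is compact and disjoint from $A$. Each of its points has a neighborhood on which some member of $\mathcal W$ differs from its value on $A$. Thus there is a finite tuple $w_A$ whose value on $A$ lies outside the compact set $w_A(B_A)$. Choose $\chi_A\in C_b$ that is nonnegative, positive at this value, and zero on $w_A(B_A)$.

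Finitely many of the open sets $\{\chi_A\circ w_A>0\}$ cover $K$. Collect their tuples in $w$, and regard the corresponding $\chi_A$ as functions of $w$. Let $s>0$ be the minimum of $\sum_A\chi_A(w(a))$ over $K$, and put
\[
 g(w,\xi)=\frac{\sum_A\chi_A(w)f_A(\xi)}{\max\{s,\sum_A\chi_A(w)\}}.
\]
For $a\in K$, the function $g(w(a),\Theta_a)$ is a convex combination of functions $f_A\circ\Theta_a$ with $a\notin B_A$.
\end{proof}

\subsubsection{Realization in AMOR}

Fix a compact $K\subset\U$ and a finite measure $\mu$ on $\U$ with finite second moment. We allow $\mu=0$. On continuous maps $f\colon\U\to L^2$ of at most linear growth, use the seminorm
\begin{equation}\label{eq:seminorm}
 \|f\|_*=\sup_{a\in K}\|f(a)\|+\Bigl(\int\|f(a)\|^2\,\mathrm d\mu(a)\Bigr)^{1/2}.
\end{equation}
Every channel of every network is such a map. Letting the widths and parameters vary, we define the following closures in this seminorm.
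\begin{itemize}
\item For $\ell\le L+1$, $\HH_\ell$ is the closure of the linear combinations of channels of $h^{(\ell)}$.
\item For $\ell\le L$, $\ZZ_\ell$ is the closure of the single preactivations $z^{(\ell)}_i$.
\item $\ZZ_{L+1}=\HH_{L+1}$, and $\HH_{L+2}$ is the closure of the outputs $\Psi_\theta$.
\end{itemize}
These are linear spaces, because two networks can run side by side in disjoint channels.

We may always add a \emph{fresh} channel at layer $\ell$, that is, one with zero parameters in the lifting and in all earlier layers. Its value on entering layer $\ell$ is constant. Two fresh channels with suitable biases in layer $\ell$ then differ by a nonzero constant. It follows that all the spaces above contain the constants.

\begin{lemma}[Operations of one layer]\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[(i)] If $\ell\le L+1$, $f_1,\dots,f_N\in\ZZ_\ell$ and $g\in C_b$, then $g(f_1,\dots,f_N)\in\HH_{\ell+1}$. Moreover, $\ZZ_\ell\subset\HH_{\ell+1}$.
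\item[(ii)] If $\ell\le L$ and $f\in\HH_\ell$, then $\langle f,\varphi^{\mathrm{enc}}_m\rangle\varphi^{\mathrm{dec}}_n\in\ZZ_\ell$.
\item[(iii)] For $\ell\ne1$, $\HH_\ell\subset\ZZ_\ell$. The space $\ZZ_1$ contains $(x,c)\mapsto c$, and it contains $(x,c)\mapsto f(x,c')$ for every $f\in\HH_1$ and every input component $c'$.
\end{enumerate}
In particular, $\ZZ_1\subset\ZZ_2\subset\dots\subset\ZZ_{L+1}$.
\end{lemma}
\begin{proof}
Sending a preactivation $f$ to a fresh channel, or to a neuron of $Q$ when $\ell=L+1$, shows that $\sigma(f)\in\HH_{\ell+1}$. Since $\sigma$ is Lipschitz, this extends to all $f\in\ZZ_\ell$. By linearity, $\mathcal N(f_1,\dots,f_N)\in\HH_{\ell+1}$ for every shallow network $\mathcal N$. With $\mathcal N$ from Lemma~\ref{lem:shallow}, its distance from $g(f_1,\dots,f_N)$ is at most $\eta(\|1\|_*+\sum_i\|f_i\|_*)$. This proves the first assertion.

In particular, the truncation of $f\in\ZZ_\ell$ to $[-B,B]$ belongs to $\HH_{\ell+1}$. As $B\to\infty$, the truncations converge to $f$, uniformly on $K$ by Dini's theorem and in $L^2(\mu)$ by dominated convergence. This completes~(i). For linear combinations of channels, (ii) and~(iii) follow by choosing the weights in~\eqref{eq:layer}. They pass to the closures because the operations are bounded and linear.
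\end{proof}

\begin{proposition}[Realization of moment operators]\label{prop:realize}
Let the bases be admissible and $g\in C_b$. Let $w$ be a finite tuple of input moments and $L\ge1$, or a finite tuple of output moments and $L\ge2$. Then $a\mapsto g(w(a),\Theta_a)$ belongs to $\HH_{L+2}$.
\end{proposition}
\begin{proof}
We use Lemma~\ref{lem:rules} throughout.

\emph{Local state.} By~\eqref{eq:admissible}, $\langle1,\varphi^\inn_m\rangle\ne0$ for some $m$. Applying~(ii) to a constant puts every input mode in $\ZZ_0$ and every output mode in $\ZZ_1$. Also $a\in\HH_0\subset\ZZ_0$. Thus $\HH_1$ contains $a$ and the input modes. By~(iii), every coordinate of $\Theta_a$ lies in $\ZZ_1$.

\emph{Moments.} For $g'\in C_b$, part~(i) gives $g'(a,\p^\inn)\in\HH_1$ and $g'\circ\Theta_a\in\HH_2$. By~(ii), the products $y_{i,n}=w_i(a)\varphi^\out_n$ lie in $\ZZ_1$ for input moments and in $\ZZ_2$ for output moments. In both cases, $\ZZ_{L+1}$ contains these products and the coordinates of $\Theta_a$.

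\emph{Projection.} For $\eta>0$, the quantities
\[
 w^\eta_i=\frac{\sum_n\varphi^\out_n\,y_{i,n}}{\eta+|\p^\out|^2}
        =\frac{|\p^\out|^2}{\eta+|\p^\out|^2}\,w_i(a)
\]
are continuous functions of $(y,\Theta_a)$. Hence $g(w^\eta,\Theta_a)\in\HH_{L+2}$ by~(i). Suppose $a_k\to a$ and $\eta_k\to0$. Since $\p^\out\ne0$ almost everywhere, $g(w^{\eta_k},\Theta_{a_k})$, evaluated at the input $a_k$, converges boundedly in measure to $g(w(a),\Theta_a)$. The convergence as $\eta\to0$ is therefore uniform on $K$. It also holds in $L^2(\mu)$ by dominated convergence.
\end{proof}

\subsubsection{Proofs of the Deterministic Results}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Lemma~\ref{lem:factor} shows that the left side of~\eqref{eq:error} is at least the right side. Let $E$ exceed the right side. By Lemma~\ref{lem:moments}, the classes of the output moments are the sets $\{b\in K:\pi_b=\pi_a\}$. On such a class, $\|f\circ\Theta_b\|_\V=\|f\|_{L^2(\pi_a)}$, and $C_b$ is dense in $L^2(\pi_a)$. The hypothesis of Lemma~\ref{lem:local} therefore holds. That lemma and Proposition~\ref{prop:realize}, with $\mu=0$, bound the left side by $E$.
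\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(i) Under the two conditions, the right side of~\eqref{eq:error} vanishes by Lemma~\ref{lem:injective}(i). If some $\Theta_a$ is not essentially injective, the same lemma makes it positive for the constant target $\Psi^\dagger\equiv\iota$. Now suppose $\pi_a=\pi_b$ for distinct $a,b\in K$. Every network satisfies $\|\Psi_\theta(a)\|=\|\Psi_\theta(b)\|$, so the target $u\mapsto\|u-a\|\,\mathbf1$ cannot be approximated.

(ii) Necessity is~(i) with $K=\{0\}$. Conversely, if every $\p_c$ is essentially injective, then so is every $\Theta_a$. Lemma~\ref{lem:injective}(ii) with $\Theta=\p_1$ shows that $\pi_a$ determines $a$.

(iii) Each $\p_c$ contains $\p^\inn(\cdot,1)$, so every $\Theta_a$ is essentially injective. By Lemma~\ref{lem:moments}, the classes of the input moments are singletons. Lemma~\ref{lem:local} therefore applies to the input moments for every $E>0$, and Proposition~\ref{prop:realize} applies for every $L\ge1$.
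\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:remaining}]
Suppose first that $\p^\out$ vanishes on $Z\times\{c\}$, where $0<|Z|<|\Omega|$. The stated condition then fails. Choose $a\ne0$ that vanishes on $Z$ and is orthogonal to the input modes. Layer $0$ produces the same values on $Z$ for the inputs $a$ and $0$, and all later integral terms vanish on $Z\times\{c\}$. Hence $\Psi_\theta(a)=\Psi_\theta(0)$ there, and AMOR is not universal on $\{0,a\}$.

In the remaining case, all input modes have integral zero. For the input $0$, the states $h^{(0)}$ and $h^{(1)}$ are constant, and $h^{(2)}$ depends only on $c$. Thus $\Psi_\theta(0)$ is a function of $(c,\p^\out(x,c))$. It is a function of $c$ alone if every $\p^\out(\cdot,c)$ has integral zero. Necessity follows from Lemma~\ref{lem:injective}(i).

For sufficiency, delete the input modes from~\eqref{eq:pc}. Lemma~\ref{lem:rules} puts $c$ and the components of $a(x)$ in $\ZZ_1$. It then puts the indicator of each output component in $\HH_2$, and hence every output mode in $\ZZ_2$. The coordinates of the reduced local state thus lie in $\ZZ_2$, one layer later than before. For $L\ge3$, the proof of Proposition~\ref{prop:realize} for output moments and the sufficiency proof of Theorem~\ref{thm:criterion}(ii) now apply to this local state.
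\end{proof}

\subsection{Proof and Technical Details for Gaussian Inputs}

If a property of a random input holds almost surely, inner regularity gives a $\sigma$-compact set of full measure whose elements have that property. By Theorem~\ref{thm:criterion}(i), almost sure universality thus follows once we find almost sure properties that make $\Theta_a$ essentially injective and $a\mapsto\pi_a$ injective.

\subsubsection{Approximation in Mean Square}

\begin{proof}[Proof of Proposition~\ref{prop:meansquare}]
By truncation, it suffices to treat a measurable $\Psi^\dagger$ whose outputs take values in $[-B,B]$. Given $\delta>0$, Lusin's theorem provides a compact $K\subset\mathcal A$ with $\mu(K)>1-\delta$ on which $\Psi^\dagger$ is continuous. The right side of~\eqref{eq:error} vanishes for this $K$. As in the proof of Theorem~\ref{thm:error}, some moment operator $g(w(a),\Theta_a)$ is within $\delta$ of $\Psi^\dagger$ on $K$. Truncating $g$ to $[-B,B]$ does not increase this error. The squared error in $L^2(\mu;\V)$ is then at most $\delta^2+4B^2C_\out|\Omega|\delta$. Apply Proposition~\ref{prop:realize}.
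\end{proof}

\begin{lemma}[Two obstructions]\label{lem:obstruct}
Suppose AMOR networks are dense in $L^2(\mu;\V)$.
\begin{enumerate}
\item[(i)] The map $\Theta_a$ is essentially injective for $\mu$-almost every $a$.
\item[(ii)] Let $S$ be a measure-preserving bijection of $\Omega$ that preserves every $\p_c$. If $a\mapsto a\circ S$ preserves $\mu$, then $S$ is the identity almost everywhere.
\end{enumerate}
\end{lemma}
\begin{proof}
Approximating the constant target $\iota$ and passing to a subsequence gives networks with $\Psi_{\theta_k}(a)\to\iota$ for $\mu$-almost every $a$. Part~(i) follows from Lemmas~\ref{lem:injective}(i) and~\ref{lem:factor}. In~(ii) we have $\Theta_{a\circ S}(x,c)=\Theta_a(Sx,c)$ and $\pi_{a\circ S}=\pi_a$. Lemma~\ref{lem:factor} gives $\Psi_{\theta_k}(a\circ S)=\Psi_{\theta_k}(a)\circ S$. Choose $a$ such that convergence holds at both $a$ and $a\circ S$. Then $\iota=\iota\circ S$ almost everywhere.
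\end{proof}

\subsubsection{Proof of the Gaussian Criterion}

We use Rokhlin's description of measurable partitions~\cite[\S4]{rokhlin}. Let $q\colon\Omega\to\R^k$ be Borel, and normalize Lebesgue measure on $\Omega$. Up to null sets, there is a measure-preserving isomorphism that identifies each fiber $q^{-1}(\xi)$, with its conditional measure, with an interval of length $m_0(\xi)$ together with atoms $x_i(\xi)$ of masses $m_1(\xi)\ge m_2(\xi)\ge\cdots$. All these objects are measurable in $\xi$, and $x_i$ is defined where $m_i>0$.

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
(i) Fix $c$ and put $q=\p_c$. If $m_0>0$ on a set of positive measure, reflecting the intervals gives a symmetry. If $m_i=m_{i+1}>0$ on a set of positive measure for some $i\ge1$, exchanging these two atoms gives a symmetry. Hence almost every fiber consists of atoms with distinct masses.

Write the random input as $a=\bar a+\sum_l\zeta_le_l$. Here the $\zeta_l$ are independent standard normal variables, and the $e_l$ form a complete orthogonal family with $\sum_l\|e_l\|^2<\infty$. There is a set $\Omega'$ of full measure on which $\sum_l|e_l(x)|^2<\infty$ and whose points the $e_l$ separate. The latter holds because each field $x\mapsto(x_s,0,\dots,0)$, $1\le s\le d$, is an almost everywhere limit of linear combinations of the $e_l$. The pointwise series is a jointly measurable version of $a$. For distinct $x,y\in\Omega'$, the Gaussian vector $a(x)-a(y)$ is nonconstant, so it is almost surely nonzero.

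For almost every $\xi$, all atoms $x_i(\xi)$ lie in $\Omega'$. By Fubini's theorem, almost every input therefore has the following property: the values $a(x_i(\xi))$ are distinct for almost every $\xi$. For such an input, $(q,a)$ is essentially injective. Moreover, $\pi_a$ determines the conditional distributions
\[
 \sum_i m_i(\xi)\,\delta_{a(x_i(\xi))},
\]
and $a(x_i(\xi))$ is their unique atom of mass $m_i(\xi)$. Two inputs with this property and the same occupation measure are therefore equal. Imposing the property for every $c$ proves~(i).

(ii) For a common symmetry $S$, the map $a\mapsto a\circ S$ is an orthogonal involution of $\U$, so it has an orthonormal eigenbasis. Take a centered Gaussian measure that is diagonal in this basis, with positive summable variances. It is nondegenerate and invariant, and Lemma~\ref{lem:obstruct}(ii) applies.
\end{proof}

\subsection{Proof and Technical Details for Mat\'ern Inputs}

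\subsubsection{Notation and Probabilistic Tools}

Write $C=C_\inn$ and $\nu=j+H$, where $j\ge1$ is an integer and $0<H\le1$. Fix $\gamma<H$ so close to $H$ that
\begin{equation}\label{eq:gamma}
 \gamma(1+\gamma/4)>H,\qquad 2(H-\gamma)<1/4 .
\end{equation}
The first inequality implies $5\gamma/4>H$. We regard the samples as fields on $\R^d$. By Kolmogorov's continuity criterion, they are almost surely locally $C^{j,\gamma}$, and we consider only such samples. We use three standard facts.
\begin{itemize}
\item[(G1)] Let $Y$ be an $\R^N$-valued Gaussian field with $C^1$ samples on a manifold of dimension less than $N$. If the covariance matrix of $Y$ is nonsingular at every point, then $Y$ almost surely has no zero. This is Bulinskaya's lemma~\cite[Proposition~6.11]{azais}, applied in countably many charts.
\item[(G2)] A random variable $Y$ in the second Gaussian chaos satisfies $\|Y\|_{L^m}\le(m-1)\|Y\|_{L^2}$ for $m\ge2$~\cite[Theorem~5.10]{janson}.
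\item[(G3)] A centered Gaussian measure on a separable Banach space gives positive mass to every neighborhood of every element of its Cameron--Martin space~\cite[Theorem~3.6.1]{bogachev}. For a Mat\'ern field this space is $H^{\nu+d/2}$, which contains $C_c^\infty$.
\end{itemize}
The spectral density is positive everywhere. Finitely many linear combinations of values and derivatives of one component therefore have a nonsingular covariance matrix whenever their Fourier symbols are linearly independent.

\subsubsection{Roughness Determines the Metric}

For $v\in\R^d$ and $t>0$, let $\partial_v=v\cdot\nabla$ and
\[
 \D_{t,v}f(x)=t^{-H}\bigl(\partial_v^jf(x+tv)-2\partial_v^jf(x)+\partial_v^jf(x-tv)\bigr).
\]
All limits $t\to0$ are taken along $t=2^{-k}$, and $\avg_E$ denotes the mean over $E$. The exceptional event in the next lemma does not depend on the diffeomorphism. This will allow the diffeomorphism to depend on the sample.

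\begin{lemma}[Uniform quadratic variation]\label{lem:variation}
There is $c_0>0$ such that almost every sample $a$ has the following property. For all $x_0,v\in\R^d$, every unit vector $e\in\R^C$, and every $C^1$ diffeomorphism $\tau$ defined near $x_0$,
\begin{equation}\label{eq:variation}
 \avg_{\tau(B(x_0,t^{1/4}))}\,(e\cdot\D_{t,v}a)^2\longrightarrow c_0|v|^{2\nu}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Covariance.} Restrict $y$ and $v$ to a fixed ball. After rescaling the frequency, each component of the stationary field $\D_{t,v}a$ has covariance $\rho_{t,v}(z)=\int s_{t,v}(\xi)e^{\mathrm i\xi\cdot z/t}\,\mathrm d\xi$, where
\[
 s_{t,v}(\xi)=\mathrm{const}\cdot
 \frac{(\xi\cdot v)^{2j}\sin^4(\xi\cdot v/2)}{(t^2\kappa^2+|\xi|^2)^{\nu+d/2}}
 \lesssim\min\{|\xi|^4,1\}\,|\xi|^{-2H-d}.
\]
The majorant lies in $L^1\cap L^p$ for some $p\in(1,2]$. By dominated convergence, $\rho_{t,v}(0)\to\int s_{0,v}$ uniformly in $v$. Rotation and scaling show that $\int s_{0,v}=c_0|v|^{2\nu}$ with $c_0>0$. For the conjugate exponent $p'$, the Hausdorff--Young inequality gives $\int|\rho_{t,v}|^{p'}\lesssim t^d$.

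\emph{Small balls.} Consider the matrix
\[
 Y_t(y,v)=\avg_{B(y,\sqrt t)}\,(\D_{t,v}a)(\D_{t,v}a)^\top ,
\]
whose expectation is $\rho_{t,v}(0)I$. By the Gaussian fourth-moment formula and Jensen's inequality, each entry has variance at most a constant times
\[
 \avg_{B(0,2\sqrt t)}\rho_{t,v}^2
 \lesssim\Bigl(t^{-d/2}\int|\rho_{t,v}|^{p'}\Bigr)^{2/p'}\lesssim t^{d/p'}.
\]
By~(G2) and Markov's inequality, the probability of a deviation larger than $t^{d/(4p')}$ is $O(t^N)$ for every $N$. A grid of spacing $t^{3/\gamma}$ in $(y,v)$ has polynomially many points in $1/t$. The Borel--Cantelli lemma thus shows that the largest deviation on the grid tends to zero almost surely. Since $a$ is locally $C^{j,\gamma}$, moving $(y,v)$ to a nearest grid point changes $Y_t$ by $O(t^{3-2H})$. Exhausting the parameter space by balls, we obtain almost surely
\begin{equation}\label{eq:smallballs}
 Y_t(y,v)\longrightarrow c_0|v|^{2\nu}I\qquad\text{locally uniformly in }(y,v).
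\end{equation}

\emph{Deformed balls.} Fix a sample satisfying~\eqref{eq:smallballs}. Put $E_t=\tau(B(x_0,t^{1/4}))$ and $u=(e\cdot\D_{t,v}a)^2$, so that $u=O(t^{2(\gamma-H)})$ on bounded sets. By Fubini's theorem, $\int_{E_t}e^\top Y_t(y,v)e\,\mathrm dy$ is the integral of $u$ against a weight with values in $[0,1]$. This weight equals the indicator of $E_t$ outside the $\sqrt t$-neighborhood of $\partial E_t$. Since $\tau$ is locally bi-Lipschitz, that neighborhood has measure $O(t^{1/4}|E_t|)$. Hence
\[
 \avg_{E_t}u=\avg_{E_t}\,e^\top Y_t(\cdot,v)e+O\bigl(t^{1/4-2(H-\gamma)}\bigr).
\]
Now use~\eqref{eq:gamma} and~\eqref{eq:smallballs}.
\end{proof}

\begin{lemma}[Reparametrizations are rigid]\label{lem:rigid}
Let $a$ and $b$ have the property in Lemma~\ref{lem:variation}, and let $q\colon\Omega\to\R^k$ be smooth. Let $\tau\colon O\to\Omega$ be a $C^{j,\gamma}$ local diffeomorphism on a ball $O\subset\Omega$. Suppose that
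\[
 (q,b)=(q,a)\circ\tau\ \text{ on }O,
 \qquad \rank Dq+C>d\ \text{ on }\tau(O).
\]
Then $\tau$ is the restriction of a rigid motion.
\end{lemma}
\begin{proof}
Fix $x_0\in O$ and $v\in\R^d$. Put $y_0=\tau(x_0)$, $M=D\tau(x_0)$ and $B_t=B(x_0,t^{1/4})$.

\emph{A normal direction.} The range of $D(q,a)(y_0)$ does not contain $\{0\}\times\R^C$, since its dimension would then be $\rank Dq(y_0)+C>d$. Some vector $(e',e)$ with $|e|=1$ is therefore orthogonal to this range. The function $f=e'\cdot q+e\cdot a$ satisfies
\[
 \nabla f(y_0)=0,\qquad f\circ\tau=e'\cdot q+e\cdot b .
\]

\emph{Chain rule.} We claim that
\begin{equation}\label{eq:chain}
 \partial_v^j(f\circ\tau)=(\partial_{Mv}^jf)\circ\tau+u_1+u_2,
\end{equation}
where $u_1$ is $C^1$, and $u_2$ is a finite sum of products of two $C^{0,\gamma}$ functions that both vanish at $x_0$. For $j=1$, take $u_1=0$ and $u_2=(\nabla f\circ\tau)\cdot(\partial_v\tau-Mv)$.

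For $j\ge2$, only two terms of Fa\`a di Bruno's formula contain derivatives of order $j$, and all other terms are $C^1$. These two terms are $(D^jf\circ\tau)[(\partial_v\tau)^{\otimes j}]$ and $(\nabla f\circ\tau)\cdot\partial_v^j\tau$. The tensor $P=(\partial_v\tau)^{\otimes j}-(Mv)^{\otimes j}$ is $C^1$ and vanishes at $x_0$. The sum of the two terms, minus $(\partial_{Mv}^jf)\circ\tau$, equals
\begin{align*}
 &D^jf(y_0)[P]+(\nabla f\circ\tau)\cdot\partial_v^j\tau(x_0)\\
 &\qquad+\bigl(D^jf\circ\tau-D^jf(y_0)\bigr)[P]
   +(\nabla f\circ\tau)\cdot\bigl(\partial_v^j\tau-\partial_v^j\tau(x_0)\bigr).
\end{align*}
The first line is $C^1$, and the second has the form required of $u_2$. This proves~\eqref{eq:chain}.

\emph{Second differences.} The following estimates are uniform for $x\in B_t$. The second difference of $u_1$ with step $tv$ is $o(t)$, and that of $u_2$ is $O(t^{\gamma/4}t^\gamma)$. Also,
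\[
 \tau(x\pm tv)=\tau(x)\pm tMv+O(t^{1+\gamma/4}).
\]
Dropping this remainder changes the value of $\partial_{Mv}^jf$ by $O(t^{\gamma(1+\gamma/4)})$. By~\eqref{eq:gamma}, all three errors are $o(t^H)$. Since $q$ is smooth, $\D_{t,v}q$ and $\D_{t,Mv}q$ are $O(t^{2-H})$. Equation~\eqref{eq:chain} therefore gives
\[
 e\cdot\D_{t,v}b(x)=e\cdot(\D_{t,Mv}a)(\tau(x))+o(1).
\]

\emph{Comparison.} Take root mean squares over $B_t$. On this ball, the Jacobian of $\tau$ is constant up to a factor $1+o(1)$. Applying~\eqref{eq:variation} to $b$ with the identity map and to $a$ with $\tau$ yields $|v|^\nu=|Mv|^\nu$. Thus $D\tau$ is orthogonal throughout $O$. Both $\tau$ and its local inverses are then locally $1$-Lipschitz, so $\tau$ locally preserves distances. Since $O$ is connected, $\tau$ is a single rigid motion.
\end{proof}

\subsubsection{Recovering the Input from Its Occupation Measure}

\begin{proposition}[Local recovery]\label{prop:localrecovery}
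Let $q\colon\Omega\to\R^k$ be Lipschitz and real-analytic, with maximal rank $r_q>d-C$. There is a set of samples of full probability with the following properties.
\begin{enumerate}
\item[(i)] For each $a$ in this set, $(q,a)$ is essentially injective on $\Omega$.
\item[(ii)] Suppose $a$ and $b$ lie in this set, and $(q,a)$ and $(q,b)$ have the same image measure. Then every nonempty open subset of $\Omega$ contains a ball $O$ on which $(q,b)=(q,a)\circ R$, for a rigid motion $R$ with $RO\subset\Omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
By analyticity, $\Omega_*=\{\rank Dq=r_q\}$ is open and has full measure. Fix $x\in\Omega_*$. The set of $y\in\Omega_*\setminus\{x\}$ with $q(y)=q(x)$ is empty or a manifold of dimension $d-r_q<C$. By~(G1), the field $a(y)-a(x)$ almost surely has no zero on it. Fubini's theorem gives~(i).

For fixed $x\in\Omega_*$, the nondegenerate Gaussian matrix $Da(x)$ is almost surely injective on $\ker Dq(x)$. By Fubini's theorem again, the open set
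\[
 \Omega_a=\{x\in\Omega_*:\rank D(q,a)(x)=d\}
\]
almost surely has full measure. We keep the samples that have these two properties and the property in Lemma~\ref{lem:variation}.

Let $F=(q,a)$ and $G=(q,b)$ be as in~(ii). Both extend to Lipschitz maps on $\bar\Omega$. Comparing the supports of their image measures gives $F(\bar\Omega)=G(\bar\Omega)$. The compact set $\bar\Omega\setminus\Omega_a$ is Lebesgue null, so its image $Z$ under $F$ is compact and has zero $d$-dimensional Hausdorff measure.

Every nonempty open subset of $\Omega$ contains a ball in $\Omega_b$ on which $G$ is bi-Lipschitz. Within that ball, $G^{-1}(Z)$ is closed and null. A smaller ball $O'$ therefore satisfies $G(O')\subset F(\Omega_a)$.

Cover $\Omega_a$ by countably many closed balls $B_i\subset\Omega_a$ such that, for some linear map $\Pi_i$ into $\R^d$, the map $\Pi_iF$ is a $C^{j,\gamma}$ diffeomorphism near $B_i$. The closed sets $G^{-1}(F(B_i))$ cover $O'$. By Baire's theorem, one of them contains a ball $O\subset O'$. On $O$, the map $\tau=(\Pi_iF)^{-1}\circ\Pi_iG$ is $C^{j,\gamma}$ and satisfies $G=F\circ\tau$. Its derivative is invertible because $DG$ has rank $d$. Lemma~\ref{lem:rigid} shows that $\tau$ is rigid.
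\end{proof}

To show that the local motions agree, we use differential expressions that commute with all rigid motions.

\begin{lemma}[From local to global motions]\label{lem:global}
Let $m=\lfloor2d/C\rfloor$ and $\nu>2m+2$. There is a set of samples of full probability such that the following holds for all $a,b$ in it. Suppose that $b=a\circ R_i$ on balls $O_i\subset\Omega$ whose union is dense in $\Omega$, where the $R_i$ are rigid motions with $R_iO_i\subset\Omega$. Then all $R_i$ equal one motion $R$, we have $R\Omega=\Omega$, and $b=a\circ R$ on $\Omega$.
\end{lemma}
\begin{proof}
The field $J_a=(a,\Delta a,\dots,\Delta^ma)$ is $C^2$ and has $C(m+1)>2d$ components. Apply~(G1) to $J_a(x)-J_a(y)$ on $\{x\ne y\}$ and to $\partial_vJ_a(x)$ on $\R^d\times\mathbb S^{d-1}$. The covariance matrices are nonsingular because each of the families
\[
 \bigl\{|\xi|^{2l}(e^{\mathrm i\xi\cdot x}-e^{\mathrm i\xi\cdot y})\bigr\}_{l=0}^m,
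 \qquad
 \bigl\{|\xi|^{2l}(\xi\cdot v)e^{\mathrm i\xi\cdot x}\bigr\}_{l=0}^m
\]
is linearly independent. Thus $J_a$ is almost surely an injective immersion of $\R^d$. It is then an embedding of a bounded neighborhood of $\bar\Omega$. We keep these samples.

The Laplacian commutes with rigid motions, so $J_b=J_a\circ R_i$ on $O_i$. By density and compactness, $J_b(\Omega)\subset J_a(\bar\Omega)$. Hence $\tau=J_a^{-1}\circ J_b$ is a $C^1$ map from $\Omega$ to $\bar\Omega$ that equals $R_i$ on $O_i$. Its derivative is orthogonal on a dense set, and therefore everywhere. Since $\Omega$ is connected, $\tau$ is one rigid motion $R$, and $b=a\circ R$.

An isometry of a compact metric space into itself is surjective, so $R\bar\Omega=\bar\Omega$. A Lipschitz domain is the interior of its closure, which gives $R\Omega=\Omega$.
\end{proof}

\subsubsection{Proof of the Threshold Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:matern}]
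(i) Choose $c$ for which $\p_c$ has maximal rank $r$. By the constant rank theorem, some open subset of $\Omega$ has smooth coordinates $(u,y,z)\in\R^r\times\R^C\times\R^{d-r-C}$ in which $\p_c$ depends only on $u$. Take two points $(0,y^\pm,0)$ in this chart, with small balls $O^\pm$ around them whose closures are disjoint. Choose $a^*\in C_c^\infty$ equal to $y-y^\pm$ on $O^\pm$.

If $a$ is sufficiently close to $a^*$ in $C^1$, then $(u,a,z)$ maps each of $O^\pm$ diffeomorphically onto a neighborhood of the origin. The images of Lebesgue measure on $O^+$ and on $O^-$ under $(u,a)$ then both have positive density near the origin. If $(\p_c,a)$ were essentially injective, then $(u,a)$ would be essentially injective on $O^+\cup O^-$. By the Lusin--Souslin theorem, the two image measures would be mutually singular, which is impossible. By~(G3), these inputs have positive probability. Lemma~\ref{lem:obstruct}(i) rules out density.

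(ii) Apply Proposition~\ref{prop:localrecovery} with $q=\p_c$ for every $c$, and intersect the resulting sets. On the intersection, each $\Theta_a$ is essentially injective. Suppose $\pi_a=\pi_b$, and choose $c$ with $\p_c$ locally asymmetric. All motions supplied by Proposition~\ref{prop:localrecovery}(ii) for this $c$ are the identity. Thus $a=b$ on a dense subset of $\Omega$, and hence on $\Omega$. Apply Theorem~\ref{thm:criterion}(i).

(iii) Intersect also with the set from Lemma~\ref{lem:global} to obtain $\mathcal A$. Let $a,b\in\mathcal A$ satisfy $\pi_a=\pi_b$. Apply Lemma~\ref{lem:global} to the balls supplied by Proposition~\ref{prop:localrecovery}(ii), for all $c$ together. We obtain $b=a\circ R$ with $R\Omega=\Omega$. For each $c$, the identity $\p_c\circ R=\p_c$ holds on a dense set, so $R\in\Gamma$. The converse is immediate, and therefore
\begin{equation}\label{eq:orbits}
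 \pi_a=\pi_b\iff b=a\circ R\ \text{ for some }R\in\Gamma
 \qquad(a,b\in\mathcal A).
\end{equation}

Suppose $\Psi^\dagger$ satisfies the stated equivariance on $K$. For $a\in K$, Lemma~\ref{lem:injective}(i) gives $f$ with $\Psi^\dagger(a)=f\circ\Theta_a$. By~\eqref{eq:orbits}, we then have $\Psi^\dagger(b)=f\circ\Theta_b$ for every $b\in K$ with $\pi_b=\pi_a$. The right side of~\eqref{eq:error} therefore vanishes. Conversely, all networks are $\Gamma$-equivariant by Lemma~\ref{lem:factor}, and this passes to uniform limits.

If $\Gamma$ is trivial, this proves almost sure universality. If $\Gamma$ is nontrivial, it preserves $\mu$, because the field is stationary and isotropic. Lemma~\ref{lem:obstruct}(ii) and Proposition~\ref{prop:meansquare} then exclude almost sure universality.

Finally, let $C>d$ and $\nu>4$, and let the bases be arbitrary admissible ones. Proposition~\ref{prop:localrecovery} applies with $q=0$. Lemma~\ref{lem:global} applies because $\lfloor2d/C\rfloor\le1$. On a set of full measure, $a$ itself is thus essentially injective, and $\pi_a=\pi_b$ implies $b=a\circ R$ with $R\Omega=\Omega$. After a change of variables, $(a,\p_c)$ and $(a,\p_c\circ R^{-1})$ have the same image measure. Lemma~\ref{lem:injective}(ii) gives $R\in\Gamma$. Hence~\eqref{eq:orbits} holds, and the rest of the proof of~(iii) is unchanged.
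\end{proof}

\begin{remark}[Role of the hypotheses]
The nonzero input integral in~\eqref{eq:admissible} lets a constant channel generate the modes. The nonvanishing of $\p^\out$ lets the network collect moments from almost every point and return them there. The inequality $r+C_\inn>d$ is used twice: it makes the local state essentially injective, and it provides the normal direction in Lemma~\ref{lem:rigid}. Smoothness beyond $\nu>1$ is used only in Lemma~\ref{lem:global}.
\end{remark}

\end{document}
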